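# On the exact limits of classification with nonignorable missing labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-group classification when labels are missing according to the exponential tilting model, the tilt $|\gamma|\le M$ is unknown, and there is neither an instrument nor external data. The covariates have a smooth positive density on a cube, and the regression and baseline functions are Lipschitz. Mojirsheibani (2021) states that a kernel rule is strongly optimal without such side information. We show that no rule is.

We then determine what can be achieved when the Bayes region is known to belong to a class $\mathcal H$, which may be any family of nontrivial sets with null boundaries. The smallest limiting excess error that can be guaranteed is exactly $\frac12\tanh(M/2)$ times the supremum of the mass between two strictly nested members of $\mathcal H$. In particular, a consistent rule exists if and only if there is no such pair. A second exact formula gives the error level, possibly higher, above which exponential bounds are possible.

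Without strictly nested pairs, a plug-in rule has rate $(\log n/n)^{\beta(1+\alpha)/(2\beta+d)}$ under Hölder smoothness $\beta\ge1$ and margin exponent $\alpha$. For $d\ge2$ and $\alpha\le\min(1,d/\beta)$, an explicit class shows that the logarithm is necessary, although it disappears when $\gamma$ is known.

**Keywords** Classification, nonignorable missing data, lower bound, identifiability, exponential bound.

## 1 Introduction

When the chance of seeing a label depends on its value, the labelled cases form a biased sample. A standard description of this bias is the model of Kim and Yu (2011),

$$P\{\delta=1\mid X=x,Y=y\}=\big[1+\exp\{g(x)+\gamma y\}\big]^{-1},\tag{1}$$

where $\delta$ indicates that $Y$ is observed and the baseline $g$ is unknown. It is well known that the tilt $\gamma$ is not identified. The usual remedies are a follow-up sample (Kim and Yu (2011)), an instrument (Shao and Wang (2016)), known marginal distributions (Sadinle and Reiter (2019)), or parametric restrictions (Miao et al. (2016), Maity (2025)).

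Mojirsheibani (2021) proposed that classification can do without these remedies. Theorem 1 of that paper bounds the deviations of a kernel plug-in rule by exponential terms plus a multiple of $P\{|\widehat\gamma-\gamma|>C_0\}$, for any estimator $\widehat\gamma$. Its Theorem 3 and Corollary 1 state that the rule becomes strongly optimal if the tilt is chosen to minimize a weighted empirical error. The subsequent work of Mojirsheibani et al. (2022) assumes an instrument.

The optimality statement is false, as a short nonidentifiability argument shows (Example 1). Bakshi and Maity (2023) prove a similar impossibility for label noise. The proposal does, however, raise a question specific to classification: which knowledge about the *Bayes classifier alone* can replace an instrument? We answer it for an arbitrary class $\mathcal H$ of candidate Bayes regions, under Lipschitz conditions on a cube. No entropy, compactness or closure condition is placed on $\mathcal H$.

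There are three main results. Theorem 1 computes the best limiting excess error, including its constant, from the way the members of $\mathcal H$ are nested. Theorem 2 computes the best level that admits a bound of the form $e^{-cn}$. Together they divide all classes into three types. For instance, consistency is impossible for halfspaces. It is possible, with exponential bounds, for halfspaces through the centre of the cube. For cones with apex at the centre and $d\ge2$, it is possible, but exponential bounds are not. Theorem 3 gives a rate that holds for every class on which consistency is possible, and shows, for $d\ge2$ and a range of margin exponents, that it cannot be improved in general. To our knowledge, no necessary and sufficient condition on the Bayes region was previously available for model (1).

Several tools are borrowed. Restricting the decision region while leaving the regression function free goes back to Manski (1975). The pointwise randomization in (7) is the minimax-regret rule of Manski (2007). The lower bound in Theorem 2 uses the change of measure of Bahadur (1960). The margin arguments follow Audibert and Tsybakov (2007). The logarithm in Theorem 3 has the same origin as the one in estimating the maximum of a function (Lepski (1993)). Maxima also enter the label-noise rates of Reeve and Kabán (2019), which are determined up to logarithms.

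The results are stated in Section 2, illustrated in Section 3, and proved in Section 4.

## 2 Main results

### 2.1 Some background

Let $\mathcal X=[0,1]^d$. Closures, interiors, boundaries and complements are relative to $\mathcal X$. Put $\eta(x)=P\{Y=1\mid X=x\}$.

**Assumption B1.** The law $\mu$ of $X$ is fixed and has a positive, continuously differentiable density $f$ on $\mathcal X$.

**Assumption B2.** Model (1) holds with $|\gamma|\le M$ for a given $M\in(0,\infty)$. The functions $\eta$ and $g$ are Lipschitz, with unknown constants.

Both are in force throughout, except in Remark 1. We identify a distribution with its triple $P=(\eta,g,\gamma)$ and call it *smooth* if $\eta,g\in C^\infty$. Smooth distributions satisfy the distributional assumptions A1, A2, A4 and A5 of Mojirsheibani (2021).

A classifier is a measurable map $\psi:\mathcal X\to[0,1]$, where $\psi(x)$ is the probability of predicting class 1. Its error $L(\psi)$ and the Bayes error $L^*$ satisfy

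$$L(\psi)-L^*=\int\ell(\psi,\eta)\,d\mu,\qquad \ell(z,p)=(2p-1)_+(1-z)+(1-2p)_+z.\tag{2}$$

A *rule* is a sequence of classifiers $\psi_n$ computed from $n$ iid copies of $(X,\delta,\delta Y)$, and $L_n=L(\psi_n)$. Randomized predictions are only a convenience. On each cube of a grid of side $1/n$, one can replace $\psi_n$ by the indicator of a slab with the same Lebesgue integral. Since $(1-2\eta)f$ is Lipschitz, this changes $L_n$ by $O(1/n)$.

The law of the data is determined by $o=(a,b)$, where

$$a(x)=P\{\delta=1,Y=0\mid X=x\},\qquad b(x)=P\{\delta=1,Y=1\mid X=x\}.$$

On the triangle $\Delta=\{a,b\ge0,\ a+b\le1\}$ define, with $0/0=0$,

$$r_t(a,b)=b+(1-a-b)\frac{e^tb}{a+e^tb}.\tag{3}$$

The functions $\eta_t=r_t(o)$ and $g_t=\log\{(1-a-b)/(a+e^tb)\}$ satisfy

$$1-\eta_t=a(1+e^{g_t}),\qquad \eta_t=b(1+e^{g_t+t}).\tag{4}$$

Thus all the triples $(\eta_t,g_t,t)$ generate the same data, and $\eta=\eta_\gamma$.

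Given an estimator $\widehat o$, write $\widehat\eta_t=r_t(\widehat o)$. The *plug-in rule* with tilt $\widehat\gamma$ is $I\{\widehat\eta_{\widehat\gamma}>1/2\}$. We use two estimators, both obtained by regressing $(\delta(1-Y),\delta Y)$ on $X$.

* The *kernel estimator* is the Nadaraya–Watson estimator with $h\to0$, $nh^d\to\infty$, and a kernel that is regular in the sense of Devroye and Krzyżak (1989), such as the Gaussian. Its plug-in rule is the rule (6) of Mojirsheibani (2021).
* The *partition estimator of order $\beta\ge1$* fits polynomials of degree less than $\beta$ by least squares on each cube of a grid of side $h$. A singular fit is set to zero. The fitted values are projected onto $\Delta\cap\{a+b\ge1/n\}$. Order 1 gives a histogram.

A *region* is a Borel set $S\subset\mathcal X$ with $\mu(\partial S)=0$ and $0<\mu(S)<1$. It is a *Bayes region* for $P$ if $\eta\ge1/2$ on $S$ and $\eta\le1/2$ on $S^c$. For a nonempty class $\mathcal H$ of regions, let $\mathcal P(\mathcal H)$ consist of the distributions that have a Bayes region in $\mathcal H$.

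### 2.2 The best attainable error

Say that $S$ and $T$ are *strictly nested*, written $S\Subset T$, if $\overline S\subset\operatorname{int}T$. With $\sup\varnothing=0$, define the *height* of $\mathcal H$ and the constant $v_M$ by

$$\operatorname{ht}(\mathcal H)=\sup\{\mu(T\setminus S):S,T\in\mathcal H,\ S\Subset T\},\qquad v_M=\tfrac12\tanh(M/2).$$

Because the cube is connected,

$$\mu(U\setminus S)>0\quad\text{for every region }S\text{ and every open }U\supset\overline S.\tag{5}$$

So the height is zero exactly when $\mathcal H$ has no strictly nested pair.

We judge a tilt by how close some member of $\mathcal H$ comes to being a Bayes region under that tilt. For $|t|\le M$ put

$$\widehat D_\infty(t)=\inf_{S\in\mathcal H}\sup_x\ell\big(I_S(x),\widehat\eta_t(x)\big),\qquad \widehat D_1(t)=\inf_{S\in\mathcal H}\int\ell(I_S,\widehat\eta_t)\,d\mu.\tag{6}$$

Both are continuous in $t$. Let $\widehat\gamma_\infty$ and $\widehat\gamma_1$ be their smallest minimizers. When a whole range $[\widehat\gamma_-,\widehat\gamma_+]$ of tilts remains plausible, we use the *hedged rule*

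$$\psi_n=\frac{(2\widehat\eta_{\widehat\gamma_+}-1)_+}{(2\widehat\eta_{\widehat\gamma_+}-1)_++(1-2\widehat\eta_{\widehat\gamma_-})_+}.\tag{7}$$

**Theorem 1** *Let $\mathcal H$ be any class of regions.*

*(i) If $0\le\lambda<v_M\operatorname{ht}(\mathcal H)$, there are two smooth distributions in $\mathcal P(\mathcal H)$ that generate the same data and for which the two excess errors of every classifier have average greater than $\lambda$.*

*(ii) For every sequence $k_n=o(n)$ there is a hedged histogram rule, not depending on $\mu$, such that for all $P\in\mathcal P(\mathcal H)$, all $\varepsilon>0$ and all large $n$,*

$$P\{L_n-L^*>v_M\operatorname{ht}(\mathcal H)+\varepsilon\}\le e^{-k_n}.$$

*Consequently*

$$\min_{\text{rules}}\ \sup_{P\in\mathcal P(\mathcal H)}\ \limsup_{n\to\infty}\,(EL_n-L^*)=\tfrac12\tanh(M/2)\operatorname{ht}(\mathcal H).$$

With $k_n=\sqrt n$, the Borel–Cantelli lemma shows that the upper bound also holds almost surely. The class of all regions has height 1.

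### 2.3 Exponential bounds

Theorem 1 allows any $k_n=o(n)$. The step to $k_n=cn$ is governed by a different quantity. Call an open set $U$ *almost covered* by $\mathcal H$ if $\inf_{T\in\mathcal H}\mu(U\setminus T)=0$. With $\mathcal H^c=\{S^c:S\in\mathcal H\}$, let

$$\operatorname{ht}^+(\mathcal H)=\sup\{\mu(U\setminus S):S\in\mathcal H,\ U\supset\overline S\text{ open and almost covered by }\mathcal H\},$$

$$\operatorname{ht}^*(\mathcal H)=\max\{\operatorname{ht}^+(\mathcal H),\operatorname{ht}^+(\mathcal H^c)\}.$$

Taking $U=\operatorname{int}T$ shows that $\operatorname{ht}\le\operatorname{ht}^*$.

**Theorem 2** *Let $\mathcal H$ be any class of regions.*

*(i) If $0\le\lambda<v_M\operatorname{ht}^*(\mathcal H)$, there is a smooth $P\in\mathcal P(\mathcal H)$ with the following property. Every rule for which $Q\{L_n-L^*>\lambda\}\to0$ for all $Q\in\mathcal P(\mathcal H)$ satisfies*

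$$n^{-1}\log P\{L_n-L^*>\lambda\}\to0.$$

*(ii) If $\lambda>v_M\operatorname{ht}^*(\mathcal H)$, there is a rule, depending on $\lambda$ and $\mu$, such that for each $P\in\mathcal P(\mathcal H)$, some $c=c(P,\lambda)>0$ and all large $n$,*

$$P\{L_n-L^*>\lambda\}\le e^{-cn}.\tag{8}$$

*(iii) If $\operatorname{ht}^*(\mathcal H)=0$, the kernel plug-in rule with tilt $\widehat\gamma_1$ satisfies (8) for every $\lambda>0$.*

The rule in (ii) is obtained by an existence argument. The rule in (iii) is explicit.

**Corollary 1** *Every class of regions is of exactly one of the following types.*

*(a) $\operatorname{ht}(\mathcal H)>0$. No rule is consistent on $\mathcal P(\mathcal H)$, even in probability.*

*(b) $\operatorname{ht}(\mathcal H)=0<\operatorname{ht}^*(\mathcal H)$. Strongly consistent rules exist, but at some $P$ and $\lambda>0$ every consistent rule violates (8).*

*(c) $\operatorname{ht}^*(\mathcal H)=0$. A kernel plug-in rule satisfies (8) for all $P\in\mathcal P(\mathcal H)$ and $\lambda>0$.*

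**Remark 1** *Parts (i) and (ii) of Theorem 2 have a distribution-free form, for randomized classifiers. Let $\mu$ be any law on $\mathbb R^d$ and $\mathcal H$ any nonempty class of Borel sets. Let $|\gamma|\le M$, and let $\eta$ and $g$ be merely measurable, with $g$ finite and bounded above. Then both parts hold, without the word "smooth", if $U$ in the definition of $\operatorname{ht}^+$ ranges over all almost covered Borel sets containing $S$.*

### 2.4 Rates of convergence

For $\beta\ge1$ and $\alpha\ge0$, let $\mathcal P(\mathcal H;\beta,\alpha,B)$ consist of the members of $\mathcal P(\mathcal H)$ for which $\eta$ and $g$ have $\beta$-Hölder norm at most $B$ and

$$\mu\{0<|\eta-\tfrac12|\le u\}\le Bu^\alpha\quad\text{for all }u>0.\tag{9}$$

The Hölder norm uses derivatives of order less than $\beta$, so $\beta=1$ means Lipschitz. Put $\tau_n=(\log n/n)^{\beta/(2\beta+d)}$.

**Theorem 3** *(i) If $\operatorname{ht}(\mathcal H)=0$, the partition plug-in rule of order $\beta$, with $h\asymp\tau_n^{1/\beta}$ and tilt $\widehat\gamma_\infty$, satisfies*

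$$\sup_{\mathcal P(\mathcal H;\beta,\alpha,B)}(EL_n-L^*)\le C\tau_n^{1+\alpha}\qquad(n\ge2),$$

*where $C$ does not depend on $\mathcal H$.*

*(ii) The class $\mathcal H_0$ of all regions with $\sup_{x\in S}x_1=1/2$ has height zero. Suppose that $d\ge2$, that $\alpha\le\min(1,d/\beta)$ or $\alpha=1$, and that $B$ is large enough. Then for some $c>0$ and all large $n$,*

$$\inf_{\psi_n}\ \sup_{\mathcal P(\mathcal H_0;\beta,\alpha,B)}(EL_n-L^*)\ge c\,\tau_n^{1+\alpha}.$$

*(iii) If $\gamma$ is known, the partition plug-in rule of order $\beta$ with $h\asymp n^{-1/(2\beta+d)}$ has $EL_n-L^*\le Cn^{-\beta(1+\alpha)/(2\beta+d)}$ on $\mathcal P(\mathcal H;\beta,\alpha,B)$, for every $\mathcal H$.*

Thus, whenever knowledge of the Bayes region makes consistency possible at all, it delivers the usual complete-data rate of Audibert and Tsybakov (2007) up to a logarithmic factor. In the range covered by (ii), that factor is sharp for the class $\mathcal H_0$.

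## 3 Examples

EXAMPLE 1. *[The unrestricted problem].*
Take $o\equiv(1/4,1/4)$, so that half of the labels are missing. By (3) and (4), the tilts $\pm M$ give two smooth distributions that generate the same data, with

$$\eta_{\pm M}\equiv\tfrac12\pm\tfrac14\tanh(M/2).$$

The two excess errors of any classifier add up to $v_M$. This contradicts Theorem 3 and Corollary 1 of Mojirsheibani (2021) for the family (9) of that paper. It also contradicts Theorem 2 there, for any cover containing the tilts $\pm M$.

The gap is in the display following (53) in that paper. It equates $E(\delta\mid X,Y)$ with the selection probability of each candidate tilt, which is valid only for the true one. By (4), the error of $\psi$ weighted according to the tilt $t$ has mean $\int\{\psi(1-\eta_t)+(1-\psi)\eta_t\}\,d\mu$. The population version of the criterion therefore selects the tilt with the smallest apparent Bayes error.

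EXAMPLE 2. *[Geometric classes].*
Table 1 takes $\mu$ uniform and $d\ge2$. Sets are intersected with the cube, and only regions are retained. The unit ball has volume $\omega_d$.

Table 1: Heights and types of some classes.

| Class | $\operatorname{ht}$ | $\operatorname{ht}^*$ | Type |
|---|---|---|---|
| Halfspaces | $1$ | $1$ | (a) |
| Balls inside the cube with radius in $[r,R]$, $0<r<R\le\frac12$ | $\omega_d(R^d-r^d)$ | $\omega_d(R^d-r^d)$ | (a) |
| Cones (not necessarily convex) with apex at the centre | $0$ | $1$ | (b) |
| Halfspaces through the centre | $0$ | $0$ | (c) |
| Congruent copies, inside the cube, of one region | $0$ | $0$ | (c) |

An almost covered set has measure at most $\sup_{\mathcal H}\mu(S)$. Hence $\operatorname{ht}^*\le\sup_{\mathcal H}\mu(S)-\inf_{\mathcal H}\mu(S)$. This gives the last two rows, and parallel halfspaces and concentric balls show that the bound is attained in the first two. For cones, the centre lies on every boundary, so no pair is strictly nested. On the other hand, $U=\mathcal X$ is almost covered, and there are cones of arbitrarily small measure.

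For $M=0.5,\ 1.5,\ 2.5$ and $5$, the constant $v_M$ is about $0.12,\ 0.32,\ 0.42$ and $0.49$. The worst cases in Theorem 1 are approached with small response probabilities, which assumption A1 of Mojirsheibani (2021) allows.

## 4 Proofs

We begin with six lemmas. Let $\sigma(z)=1/(1+e^{-z})$, and let logit be its inverse. The norm $\|\cdot\|_1$ is that of $L^1(\mu)$, and $\|\cdot\|_\infty$ is the supremum over $\mathcal X$. Let $D_1$ and $D_\infty$ denote (6) with $\eta_t$ in place of $\widehat\eta_t$. For $P\in\mathcal P(\mathcal H)$, both vanish at $\gamma$. We repeatedly use $|\ell(z,p)-\ell(z,p')|\le2|p-p'|$.

**Lemma 1** *There is an $A\ge1$, depending only on $M$ and $\|g\|_\infty$, such that for $-M\le s\le t\le M$, $x\in\mathcal X$ and $o'\in\Delta$:*

*(a) $|r_t(o')-\eta_t(x)|\le A|o'-o(x)|$;*

*(b) $0\le r_t(o')-r_s(o')\le\tanh\{(t-s)/4\}\le(t-s)/4$;*

*(c) $\eta_t(x)-\eta_s(x)\ge(t-s)/A$ whenever $1/4\le\eta_s(x)\le3/4$.*

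PROOF OF LEMMA 1

We have $p_0\le a+b\le1-p_0$, where $p_0=\sigma(-\|g\|_\infty-M)$. On the convex set $\Delta\cap\{a+b\ge p_0/2\}$, the gradient of $r_t$ is bounded uniformly in $t$. Outside this set, $|o'-o(x)|\ge p_0/4$ and $0\le r_t\le1$. This proves (a).

If $a,b>0$, the fraction in (3) equals $\sigma(t+\log(b/a))$. Otherwise it does not depend on $t$. Since $\sup_z\{\sigma(z+u)-\sigma(z)\}=\tanh(u/4)$ for $u\ge0$, we get (b).

For (c), the function $g_s$ is bounded in terms of $p_0$ and $M$, so (4) bounds $a(x)$ and $b(x)$ away from zero. Then $\partial_t\eta_t=(1-a-b)e^tab/(a+e^tb)^2$ is bounded away from zero on $[-M,M]$. □

For $p,q\in[0,1]$ put $u=(2q-1)_+$, $w=(1-2p)_+$ and $H(p,q)=uw/(u+w)$. For functions $p,q$, put $J(p,q)=\int H(p,q)\,d\mu$.

**Lemma 2** *The function $H$ is 2-Lipschitz in each argument, and $H\le\min\{u,w,(q-p)_+/2\}$. In particular, $H(\eta_s,\eta_t)\le v_M$ for $|s|,|t|\le M$. If $\widehat\gamma_-\le\gamma\le\widehat\gamma_+$, the hedged rule satisfies*

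$$L_n-L^*\le J(\widehat\eta_{\widehat\gamma_-},\widehat\eta_{\widehat\gamma_+})+2\|\widehat\eta_\gamma-\eta\|_1.$$

PROOF OF LEMMA 2

The partial derivatives of $uw/(u+w)$ lie in $[0,1]$. If $u,w>0$, then $H\le(u+w)/4=(q-p)/2$, and otherwise $H=0$. Lemma 1(b) now gives the bound $v_M$. For $y\in[p,q]$, (2) gives $\ell(u/(u+w),y)\le H(p,q)$. Apply this with $y=\widehat\eta_\gamma(x)$ and integrate. □

The next lemma supplies the distributions for the lower bounds in Theorems 1 and 2.

**Lemma 3** *Let $S$ be a region, $U\supset\overline S$ open, $K\subset U\setminus\overline S$ compact, and $0<m<M$. There are smooth distributions $P_\pm=(\sigma(\pm m\phi_\pm),g_\pm,\pm M)$ that generate the same data, where $0\le\phi_\pm\le1$ and*

$$\phi_-=0\text{ on }\overline S,\qquad \phi_+=0\text{ on }U^c,\qquad \phi_-=\phi_+=1\text{ on }K.$$

*Their common functions $a$, $b$ and $1-a-b$ are bounded away from zero.*

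PROOF OF LEMMA 3

Disjoint compact sets can be separated by smooth $[0,1]$-valued functions. Choose $\phi_-$ equal to 0 on $\overline S$ and to 1 on $K\cup U^c$. Then choose $\phi_+$ equal to 0 on $U^c$ and to 1 on $K\cup\{\phi_-\le1/2\}$.

Put $p=\sigma(-m\phi_-)$, $q=\sigma(m\phi_+)$ and $\theta=e^M$. Since $\operatorname{logit}q-\operatorname{logit}p\in[m/2,2m]$, we have $p<q$ and $G:=\theta^2p(1-q)-q(1-p)>0$. Define the positive smooth functions

$$a=\frac{G}{(\theta-1)(\theta p+q)},\qquad b=\frac{G}{(\theta-1)\{\theta(1-q)+1-p\}}.$$

For any positive $a,b$, the expression (3) equals $y$ if and only if

$$y/b-e^t(1-y)/a=1-e^t.$$

Substitution shows that $r_M(a,b)=q$ and $r_{-M}(a,b)=p$. By (3), $q-p$ is a positive multiple of $1-a-b$, so $a+b<1$. Now (4) gives the two distributions. The last assertion follows by compactness. □

**Lemma 4** *Let $s\le t$ and $\max\{D_\infty(s),D_\infty(t)\}<\varepsilon\le1/2$. Then either $t-s\le A\varepsilon$, or there are $S\Subset T$ in $\mathcal H$ with $H(\eta_s,\eta_t)\le\varepsilon$ outside $T\setminus S$.*

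PROOF OF LEMMA 4

By the hypothesis and continuity, there are $S,T\in\mathcal H$ such that $1-2\eta_s\le\varepsilon$ on $\overline S$ and $2\eta_t-1\le\varepsilon$ on $\overline{T^c}$. If these two closed sets share a point $x$, then

$$(1-\varepsilon)/2\le\eta_s(x)\le\eta_t(x)\le(1+\varepsilon)/2,$$

and Lemma 1(c) gives $t-s\le A\varepsilon$. If they are disjoint, then $S\Subset T$, and $H\le\min(u,w)\le\varepsilon$ on $S\cup T^c$. □

Exchanging the labels maps $(\eta,g,\gamma)$ to $(1-\eta,g+\gamma,-\gamma)$ and $\mathcal H$ to $\mathcal H^c$. We refer to this as *symmetry*.

**Lemma 5** *Let $P\in\mathcal P(\mathcal H)$ and $D_1(t)=0$. Then $J(\eta,\eta_t)$ and $J(\eta_t,\eta)$ are at most $v_M\operatorname{ht}^*(\mathcal H)$. If $\operatorname{ht}^*(\mathcal H)=0$, then $t=\gamma$.*

PROOF OF LEMMA 5

The case $t=\gamma$ is trivial, so by symmetry let $t>\gamma$. Then $J(\eta_t,\eta)=0$. Let $S\in\mathcal H$ be a Bayes region. By Lemma 1(b) and (c), the open set $U=\{\eta_t>1/2\}$ contains $\overline S$.

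Since $D_1(t)=0$, there are $T_j\in\mathcal H$ with $\int_{U\setminus T_j}(2\eta_t-1)\,d\mu\to0$. The integrand is positive on $U$, so $\mu(U\setminus T_j)\to0$. Hence $\mu(U\setminus S)\le\operatorname{ht}^*(\mathcal H)$. The function $H(\eta,\eta_t)$ is at most $v_M$ and vanishes outside $U\setminus S$, which proves the first claim. The second follows from (5). □

**Lemma 6** *(a) For the kernel estimator and each $u>0$, there is a $c>0$ such that $P\{\|\widehat o-o\|_1\ge u\}\le e^{-cn}$ for all large $n$.*

*(b) Suppose that $\eta$ and $g$ have $\beta$-Hölder norm at most $B$. For the partition estimator of order $\beta$, each grid cube $V$, $n\ge C$ and $u\ge Ch^\beta$,*

$$P\Big\{\sup_V|\widehat o-o|\ge u\Big\}\le C\exp(-cnh^du^2),$$

*where $C$ and $c>0$ depend only on $\beta,B,M,d$ and $f$.*

PROOF OF LEMMA 6

Devroye and Krzyżak (1989) proved the bound in (a) for the $L^1(\mu)$ error of the kernel regression estimator. Their theorem holds for any law of $X$ and any bounded response, provided that the kernel is regular, $h\to0$ and $nh^d\to\infty$. Apply it to each coordinate.

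For (b), projection does not increase the error once $n\ge1/p_0$, and we may assume $u\le2$. Fix one coordinate $Z$ of the response, and let $T$ be the Taylor polynomial of its regression function at the centre of $V$. Let $z(x)$ be the vector of monomials in coordinates that rescale $V$ to the unit cube, with $z=0$ outside $V$. The coefficients of the fit minus those of $T$ equal $\widehat G^{-1}\widehat R$, where

$$\widehat G=\frac1{nh^d}\sum_iz(X_i)z(X_i)^\top,\qquad\widehat R=\frac1{nh^d}\sum_iz(X_i)\{Z_i-T(X_i)\}.$$

The eigenvalues of $E\widehat G$ are bounded below, and $|E\widehat R|\le Ch^\beta$. All summands are bounded and have second moments of order at most $h^d$. Bernstein's inequality, applied to each entry, gives the result. □

PROOF OF THEOREM 1

(i) Choose $S\Subset T$ in $\mathcal H$, a compact $K\subset\operatorname{int}T\setminus\overline S$, and $m<M$ with $\frac12\tanh(m/2)\mu(K)>\lambda$. This is possible because boundaries are null. Apply Lemma 3 with $U=\operatorname{int}T$. Then $S$ is a Bayes region for $P_-$, and $T$ is one for $P_+$. By (2), the two excess errors of $\psi$ are at least

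$$\tanh(m/2)\int_K\psi\,d\mu\qquad\text{and}\qquad\tanh(m/2)\int_K(1-\psi)\,d\mu.\tag{10}$$

Their average exceeds $\lambda$.

The ties $\eta=1/2$ in this construction are inessential. Add to $-m\phi_-$ a small smooth function that is positive on $\operatorname{int}S$ and negative outside $\overline S$, and treat $m\phi_+$ and $T$ likewise. The proof of Lemma 3 still applies, and both Bayes regions become unique up to null sets.

(ii) We may assume $k_n\ge\sqrt n$. Choose $h\to0$ so slowly that $nh^{d+1}/k_n\to\infty$, and put $\varepsilon_n=\sqrt h$. Use the histogram, and let $\widehat\gamma_-$ and $\widehat\gamma_+$ be the smallest and largest points of

$$\widehat\Gamma=\{t:\widehat D_\infty(t)\le\min\widehat D_\infty+\varepsilon_n\}.$$

Put $e_n=\sup_{|t|\le M}\|\widehat\eta_t-\eta_t\|_\infty$. Lemmas 1(a) and 6(b) and a union bound give, for large $n$,

$$P\{e_n>\varepsilon_n/2\}\le Ch^{-d}\exp(-cnh^{d+1})\le e^{-k_n}.$$

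Suppose that $e_n\le\varepsilon_n/2$. Then $|\widehat D_\infty-D_\infty|\le\varepsilon_n$. Consequently $\gamma\in\widehat\Gamma$, and $D_\infty\le3\varepsilon_n$ on $\widehat\Gamma$. By Lemma 2,

$$L_n-L^*\le J(\eta_{\widehat\gamma_-},\eta_{\widehat\gamma_+})+3\varepsilon_n.$$

Apply Lemma 4 with $\varepsilon=4\varepsilon_n$. In its first case, Lemmas 1(b) and 2 bound the term $J$ by $A\varepsilon_n/2$. In its second case, this term is at most $v_M\operatorname{ht}(\mathcal H)+4\varepsilon_n$. This proves (ii). Since excess errors are bounded by 1, the final formula follows from (i) and (ii). □

PROOF OF THEOREM 2

(i) By symmetry, assume $\lambda<v_M\operatorname{ht}^+(\mathcal H)$. Choose $S\in\mathcal H$, an almost covered $U$, and $K$ and $m$ as in Lemma 3, such that $\frac12\tanh(m/2)\mu(K)>\lambda$. Let $P=P_-$, which belongs to $\mathcal P(\mathcal H)$.

Take $T_j\in\mathcal H$ with $\mu(U\setminus T_j)\to0$. Since $\mu(\partial T_j)=0$, there are smooth functions $0\le\chi_j\le1$, vanishing outside $T_j$, such that $N_j=U\cap\{\chi_j\ne1\}$ has measure tending to zero. The distribution

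$$Q_j=(\sigma(m\phi_+\chi_j),\,g_+,\,M)$$

has Bayes region $T_j$, so it belongs to $\mathcal P(\mathcal H)$. Outside $N_j$ it has the same function $o$ as $P_+$, and hence as $P$. By the last assertion of Lemma 3, the Kullback–Leibler divergence of $Q_j$ from $P$ for one observation satisfies $\kappa_j\le C\mu(N_j)\to0$.

Let $E_n$ be the event $\int_K\psi_n\,d\mu\ge\mu(K)/2$. On $E_n$, the excess error under $P$ exceeds $\lambda$, by (10). Outside $E_n$, the excess error under $Q_j$ is at least $\tanh(m/2)\{\mu(K)/2-\mu(N_j)\}$, which exceeds $\lambda$ for large $j$. For each such $j$, the hypothesis gives $Q_j(E_n)\to1$. The data-processing inequality gives

$$n\kappa_j\ge Q_j(E_n)\log\frac1{P(E_n)}-\log2.$$

Thus $\liminf_n n^{-1}\log P(E_n)\ge-\kappa_j$. Now let $j\to\infty$.

(ii) Choose $\varepsilon>0$ with $v_M\operatorname{ht}^*(\mathcal H)+7\varepsilon\le\lambda$. Subscripts $P$ and $Q$ will indicate the distribution. We claim that each $P\in\mathcal P(\mathcal H)$ has a radius $0<\rho_P\le\varepsilon/A_P$ such that

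$$\max\{J(\eta_P,\eta_Q),J(\eta_Q,\eta_P)\}\le v_M\operatorname{ht}^*(\mathcal H)+\varepsilon\tag{11}$$

for all $Q\in\mathcal P(\mathcal H)$ with $\|o_Q-o_P\|_1<2\rho_P$.

If not, there are $Q_j\in\mathcal P(\mathcal H)$ that violate (11), with $o_{Q_j}\to o_P$ in $L^1$. Along a subsequence, $\gamma_{Q_j}\to t$. By Lemma 1(a) and (b), $\eta_{Q_j}\to r_t(o_P)$ in $L^1$. Each $Q_j$ has a Bayes region in $\mathcal H$, so $D_1(t)=0$ for $P$. Lemma 5 and the continuity of $J$ now give a contradiction. This proves the claim.

Fix these radii and use the kernel estimator. Call $Q\in\mathcal P(\mathcal H)$ a *candidate* if $\|\widehat o-o_Q\|_1<\rho_Q$. Use the hedged rule in which $\widehat\gamma_-$ and $\widehat\gamma_+$ are the infimum and supremum of the candidates' tilts, both set to zero if there is no candidate. They are measurable, because the existence of a candidate with tilt in a given interval is an open condition on $\widehat o\in L^1$.

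Any two candidates $Q,Q'$ have $\|o_Q-o_{Q'}\|_1<2\max(\rho_Q,\rho_{Q'})$, so (11) applies to them. Each candidate also satisfies $\|\widehat\eta_{\gamma_Q}-\eta_Q\|_1\le\varepsilon$, by Lemma 1(a). Therefore

$$J(\widehat\eta_{\gamma_Q},\widehat\eta_{\gamma_{Q'}})\le v_M\operatorname{ht}^*(\mathcal H)+5\varepsilon.$$

By Lemma 1(b), this bound passes to the limit as $\gamma_Q\to\widehat\gamma_-$ and $\gamma_{Q'}\to\widehat\gamma_+$. If the true distribution $P$ is a candidate, Lemma 2 now gives $L_n-L^*\le\lambda$. By Lemma 6(a), it fails to be one with probability at most $e^{-cn}$.

(iii) By Lemma 5, the continuous function $D_1$ vanishes only at $\gamma$. It is therefore bounded away from zero on the compact set $\{|t|\le M:|t-\gamma|\ge\lambda\}$. Also,

$$D_1(\widehat\gamma_1)\le2\sup_t|\widehat D_1(t)-D_1(t)|\le4A\|\widehat o-o\|_1.$$

So $|\widehat\gamma_1-\gamma|<\lambda$ once $\|\widehat o-o\|_1$ is below a constant depending on $P$ and $\lambda$. The plug-in rule satisfies

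$$L_n-L^*\le2\|\widehat\eta_{\widehat\gamma_1}-\eta\|_1\le2A\|\widehat o-o\|_1+|\widehat\gamma_1-\gamma|/2.$$

Lemma 6(a) completes the proof. □

PROOF OF COROLLARY 1

Part (a) follows from Theorem 1(i), part (b) from Theorems 1(ii) and 2(i), and part (c) from Theorem 2(iii). □

PROOF OF REMARK 1

In Lemma 3 and the proof of Theorem 2(i), take $\phi_-=I_{S^c}$, $\phi_+=I_U$, $K=U\setminus S$ and $\chi_j=I_{T_j}$. The function $o$ then takes finitely many values, all in the interior of $\Delta$, so the same argument applies.

For Theorem 2(ii), Lemma 1(a) needs only a positive lower bound on $a+b$, which holds when $g$ is bounded above. Lemmas 1(b), 2 and 6(a) use no regularity. In the first claim of Lemma 5, the inclusion $S\subset U$ still holds, because $\partial_t\eta_t>0$ wherever $\eta=1/2$. The rest is unchanged. □

PROOF OF THEOREM 3

(i) Define $e_n$ as in the proof of Theorem 1. By Lemmas 1(a) and 6(b), there is a $C_1$ such that $P\{e_n>C_1\tau_n\}\le n^{-1-\alpha}$ for large $n$, uniformly over the model.

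Suppose that $e_n\le C_1\tau_n$. Then $D_\infty(\widehat\gamma_\infty)\le4C_1\tau_n$, while $D_\infty(\gamma)=0$. The second case of Lemma 4 is excluded because the height is zero. Hence $|\widehat\gamma_\infty-\gamma|\le5AC_1\tau_n$, and so $\|\widehat\eta_{\widehat\gamma_\infty}-\eta\|_\infty\le C_2\tau_n$. The rule can then incur excess error only where $0<|\eta-1/2|\le C_2\tau_n$. By (9), $L_n-L^*\le2B(C_2\tau_n)^{1+\alpha}$. No constant depends on $\mathcal H$.

(ii) The closure of each member of $\mathcal H_0$ contains a point with $x_1=1/2$, and no such point is interior to any member. So the height is zero. For the lower bound, we change the tilt slightly and conceal the change by one small bump at an unknown place on the hyperplane $x_1=1/2$.

*A profile.* Let $\chi$ be a smooth $[0,1]$-valued function of $x_1$, equal to 1 for $x_1\le0.3$ and to 0 for $x_1\ge0.4$. Put

$$\zeta_0(x)=\begin{cases}(x_1-0.1)_+^{\beta+1}&\text{if }\alpha=0,\\ |x|^{d/\alpha}&\text{if }0<\alpha<1,\\ x_1-0.1&\text{if }\alpha=1,\end{cases}\qquad \zeta=\kappa\{\chi\zeta_0+(1-\chi)(\tfrac12-x_1)\},$$

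where $\kappa>0$ is chosen so that $|\zeta|\le1/8$. The function $\zeta$ is $\beta$-Hölder; in the middle case this uses $d/\alpha\ge\beta$. It is at least some $c_0>0$ on the strip $0.3\le x_1\le0.4$. On $\mathcal X_0=\{x_1\le0.3\}$,

$$\mu(\mathcal X_0\cap\{|\zeta-s|\le u\})\le Cu^\alpha,\qquad \mu(\mathcal X_0\cap\{|\zeta|\le u\})\ge cu^\alpha.\tag{12}$$

The first bound holds for all $s$ and all $u>0$, and the second for small $u$. For $0<\alpha<1$, they follow from the volume of a ball and the inequality $(s+u)_+^\alpha-(s-u)_+^\alpha\le(2u)^\alpha$. The other two cases are immediate.

*The distributions.* Let $0\le\phi\le1$ be smooth and supported in the unit ball, with $\phi(0)=1$. For small $\varepsilon>0$, put $\rho=C_3\varepsilon^{1/\beta}$, where $C_3=\max(1,2\|\nabla\phi\|_\infty/\kappa)$. Since $d\ge2$, there are $N\ge c/\rho$ disjoint balls of radius $\rho$ with centres $z_j\in\mathcal X$ on the hyperplane $x_1=1/2$. Define

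$$q_0=\tfrac12+\zeta+\varepsilon\chi/2,\qquad q_j(x)=q_0(x)+\varepsilon\phi\{(x-z_j)/\rho\},\quad1\le j\le N.$$

Let $P_j$ be the distribution given by (4) with $o_j=((1-q_j)/2,\,q_j/2)$ and tilt $\gamma_j$. Here $\gamma_0=0$, and $\gamma_j=-2\operatorname{logit}(\frac12+\varepsilon)$ for $j\ge1$. The regression function of $P_0$ is $q_0$. For $j\ge1$, that of $P_j$ is $F(q_j)$, where

$$F(q)=\tfrac12\{q+\sigma(\gamma_1+\operatorname{logit}q)\},\qquad F(\tfrac12+\varepsilon)=\tfrac12,\qquad F'\ge\tfrac12.$$

The baselines are $-\log(1-q_j+e^{\gamma_j}q_j)$.

*Membership in the model.* For small $\varepsilon$, the tilts lie in $[-M,M]$, the $q_j$ take values in $[1/4,3/4]$, and all the Hölder norms are bounded uniformly in $j$ and $\varepsilon$.

Condition (9) holds on $\mathcal X_0$ by (12). It holds on the strip because $q_j-\frac12-\varepsilon\ge c_0/2$ there. It holds on $\{x_1\ge0.4\}$ because $\alpha\le1$ and, as $\beta\ge1$, we have $\partial q_j/\partial x_1\le-\kappa/2$ there.

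The sets $\{q_0\ge\frac12\}$ and $\{q_j\ge\frac12+\varepsilon\}$ are Bayes regions. Indeed, the corresponding level sets are null by the derivative bound and the form of $\zeta_0$, and each set contains the strip and has no point with $x_1>1/2$. The first contains $z_1$ and the $j$th contains $z_j$, so all belong to $\mathcal H_0$. Hence all $P_j$ lie in $\mathcal P(\mathcal H_0;\beta,\alpha,B)$ once $B$ exceeds a fixed constant.

*Separation.* Let $W=\mathcal X_0\cap\{|\zeta|\le\varepsilon/4\}$. By (12), $\mu(W)\ge c\varepsilon^\alpha$. On $W$ we have $q_j-\frac12\in[\varepsilon/4,3\varepsilon/4]$ for all $j$. Therefore the excess error of $\psi$ is at least $\frac\varepsilon4\int_W(1-\psi)\,d\mu$ under $P_0$, and at least $\frac\varepsilon4\int_W\psi\,d\mu$ under each other $P_j$.

Let $\mathbb P_j$ be the law of the data under $P_j$, and put $\overline{\mathbb P}=N^{-1}\sum_{j\ge1}\mathbb P_j$. With TV denoting total variation distance, every rule satisfies

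$$\max_{0\le j\le N}E_j(L_n-L^*)\ge\frac\varepsilon8\,\mu(W)\,\{1-\operatorname{TV}(\overline{\mathbb P},\mathbb P_0)\}.\tag{13}$$

*Indistinguishability.* Write the likelihood ratio of $P_j$ to $P_0$ for one observation as $1+Z_j$. Then $E_0Z_j=0$ and $E_0Z_j^2\le C\varepsilon^2\rho^d$. Also $Z_jZ_k=0$ for $j\ne k$, because the bumps are disjoint. It follows that

$$\chi^2(\overline{\mathbb P},\mathbb P_0)=N^{-2}\sum_{j\ge1}\{(1+E_0Z_j^2)^n-1\}\le N^{-1}\exp(Cn\varepsilon^2\rho^d).$$

Take $\varepsilon=c_1\tau_n$ with $0<c_1\le1$. The exponent is at most $C'c_1^2\log n$, while $N\ge c(n/\log n)^{1/(2\beta+d)}$, with $C'$ and $c$ independent of $c_1$. For small $c_1$, the divergence tends to zero, and so does the total variation distance. Now (13) proves (ii).

(iii) Lemmas 1(a) and 6(b) give, after adjusting the constants,

$$P\{|\widehat\eta_\gamma(x)-\eta(x)|\ge u\}\le C\exp(-cu^2/h^{2\beta})$$

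for all $x$ and all $u>0$. Split (2) over the set $\{|\eta-\frac12|\le h^\beta\}$ and the shells $\{2^jh^\beta<|\eta-\frac12|\le2^{j+1}h^\beta\}$, $j\ge0$. By (9),

$$EL_n-L^*\le Ch^{\beta(1+\alpha)}\Big\{1+\sum_{j\ge0}2^{j(1+\alpha)}e^{-c4^j}\Big\},$$

which is of the stated order. □
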